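# Global Convergence of Discriminant Parameter Learning for Belief Net Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greiner and Zhou train belief net classifiers by gradient descent on the conditional log-loss, and report that this works better with softmax parameters than with the probability tables themselves. Later work showed that NaïveBayes and TAN structures have no spurious local optima, but gave no guarantee for either algorithm. We prove that the encoding decides whether the method works. With softmax parameters, gradient descent on these structures comes within ε of every competing net in time polynomial in the size of the problem, 1/ε, and the magnitudes of the initial and competing log-parameters. This holds for every complete sample and every starting point. For an arbitrary structure with a binary class, and for NaïveBayes with missing values, a regularized version reaches the same accuracy unless it drives a pair of table rows to near-determinism. Even then, it competes with every net whose class effects have the same signs in those rows. Descent in the tables, by contrast, can stall forever under the standard line searches. It does so from an open set of starting points on every non-degenerate binary NaïveBayes sample. On some samples, it stays at almost chance-level error when started from the observed frequencies, while the softmax algorithm becomes almost perfect.

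**Keywords:** Discriminant Learning, (Bayesian) Belief Nets, Softmax, Global Convergence

## 1 Introduction

A belief net that will serve as a classifier should be judged by its predictions of the class. Greiner and Zhou [GZ01] therefore fit its parameters by maximizing *conditional* likelihood. They tried two gradient methods. DEP$_\theta$ moves the conditional probability tables (CPtables) directly, and DEP$_\beta$ moves their softmax encodings. They found that DEP$_\beta$ dominated DEP$_\theta$, needed few iterations, and coped well with incorrect structures. Under the name ELR [GSSZ05], it became a standard discriminant learner.

The objective is non-convex in both encodings. The main theoretical support for the method is due to Wettig, Roos and their co-authors [WGR+03, RWG+05]. For a class of structures that includes NaïveBayes and TAN [FGG97], they give a change of variables that turns the task into logistic regression. Hence there are no spurious local optima, and one can solve the convex problem instead. This does not say what either version of DEP does. Softmax parameters can drift towards infinity, where gradients may be exponentially small; in reinforcement learning, this makes softmax gradient methods exponentially slow [LWCC23]. In the CPtables, the objective is singular on the boundary.

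This paper analyzes both algorithms. After Section 2 fixes the framework, Section 3 treats DEP$_\beta$. (1) On the structures of [RWG+05], the objective satisfies a global inequality that can replace convexity. It yields polynomial convergence from every starting point, and also covers stochastic gradients and labels that consist of many variables. (2) On arbitrary structures with a binary class, we isolate a single, visible way in which a regularized version can fail. Section 4 shows that (3) DEP$_\theta$ can fail even for NaïveBayes, and even from the initialization that [GZ01] recommend. Section 5 discusses these results and Section 6 relates them to the literature. All proofs appear in the appendix.

## 2 Framework

A structure is a directed acyclic graph over $n$ variables, each with between 2 and $k$ values. Node $j$ has parents $\mathrm{Pa}_j$ and family $\mathrm{Fam}_j=\mathrm{Pa}_j\cup\{j\}$. Its CPtable has a row $\theta_{\cdot|\mathbf f}$ for each assignment $\mathbf f$ to its parents. There are $N$ entries in all. The softmax encoding is

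$$\theta_{r|\mathbf f}=e^{\beta_{r|\mathbf f}}\Big/\sum_{r'}e^{\beta_{r'|\mathbf f}},\qquad \beta\in\mathbb R^N .$$

Norms are Euclidean unless marked otherwise.

**Conditional Likelihood:** A complete instance is a pair $\langle x,Y\rangle$, where $x$ assigns a value to every variable and $Y\ni x$ is a set of competing assignments. In ordinary classification, $x=\langle \mathbf e,c\rangle$, and $Y$ is obtained by varying the class $C$ while keeping the evidence $\mathbf e$. The loss on a sample of $m$ instances is

$$L=-\frac1m\sum_{\langle x,Y\rangle}\ln P(x\mid Y). \tag{1}$$

We set $L=\infty$ if the net gives some training instance probability zero. A misclassified instance costs at least $\ln 2$, so the training error is at most $L/\ln2$. We write $L_\lambda(\beta)=L(\beta)+\frac\lambda2\|\beta\|^2$ for the loss with weight decay.

**Covered Structures:** A variable is *free* if it is not constant on some $Y$. We call the structure *covered* if every node $j$ with a free parent has a parent $i$ with $\mathrm{Pa}_j\subseteq\mathrm{Fam}_i$. When only $C$ is free, this is the condition of [RWG+05], and it holds for NaïveBayes and TAN. A structure in which any two parents of a node are adjacent is covered whichever variables are free. An example is a hidden Markov model with a separate table at each position, trained to predict its whole state sequence.

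**Competitors:** A *$W$-bounded model* $\varphi$ has

$$P_\varphi(x)\propto\exp\sum_j\varphi_j(x_{\mathrm{Fam}_j}),\qquad |\varphi_j|\le W .$$

These models include every net on the given structure whose entries are at least $e^{-W}$. Throughout, $W\ge1$, $0<\varepsilon\le1$, and

$$B=(W+\ln k)\,n\sqrt N .$$

**Step Sizes:** Consider a gradient step of size $\eta$ from $\xi$ to $\xi^+$. It is a *$c$-Armijo step*, for $0<c<1$, if

$$L(\xi^+)\le L(\xi)+c\,\langle\nabla L(\xi),\,\xi^+-\xi\rangle . \tag{2}$$

Without projection, this asks for a decrease of $c\eta\|\nabla L\|^2$. It is a *minimizing step* if no step size in $[0,\eta]$ gives a smaller loss. Exact line search takes minimizing steps, whether it seeks the first local minimum or the global one.

## 3 Learning with Softmax Parameters

DEP$_\beta$ iterates $\beta_{t+1}=\beta_t-\eta_t\nabla L(\beta_t)$. Its steps never have to be very short:

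**Proposition 1** *For every structure, the loss of a single instance has gradient norm at most $\sqrt{8n}$, and second derivative at most $3n$ in every unit direction.* ∎

So every $\eta\le1/(3n)$ gives a ½-Armijo step. Halving a larger trial step until (2) holds with $c=1/2$ therefore returns some $\eta\ge1/(6n)$.

### 3.1 Covered Structures — Complete Data

A convex function with a minimizer of norm at most $B$ satisfies inequality (3) below. Our loss satisfies it too, at every point of the parameter space.

**Theorem 2** *For every covered structure, complete sample, $W$-bounded model $\varphi$ and $\beta\in\mathbb R^N$,*

$$L(\beta)-L(\varphi)\ \le\ \langle\nabla L(\beta),\beta\rangle+B\,\|\nabla L(\beta)\| . \tag{3}$$

*Consequently, for every $\lambda>0$,*

$$L_\lambda(\beta)\ \le\ L(\varphi)+\frac{\lambda B^2}{2}+\frac{\|\nabla L_\lambda(\beta)\|^2}{2\lambda}. \tag{4}$$ ∎

The constant $B$ does not depend on how close the current CPtables are to being deterministic. This gives our main guarantee, which needs no regularization or projection.

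**Theorem 3** *Run DEP$_\beta$ on a covered structure and a complete sample, from any $\beta_0$, with ½-Armijo steps of size at least $1/(6n)$. Then $L(\beta_T)\le L(\varphi)+\varepsilon$ for every $W$-bounded $\varphi$, once*

$$T\ \ge\ \frac{12\,n}{\varepsilon}\Big(\|\beta_0\|+2B+4B\ln\big(1+L(\beta_0)/\varepsilon\big)\Big)^2 .$$ ∎

For the observed frequency estimate (OFE) with Laplace correction, we can take $\|\beta_0\|\le\sqrt N\ln(m+k)$.

The theorem also bounds the time needed to classify separable data. Suppose a 1-bounded model gives each true class a score that exceeds the others by $\gamma\in(0,1]$. Multiply its scores by $W=\gamma^{-1}\ln(4km)$, and take $\varepsilon=1/(4m)$. After polynomially many iterations, $L\le1/(2m)$, so DEP$_\beta$ makes no training errors.

Inequality (4) is a Polyak–Łojasiewicz inequality [Pol63, KNS16] with target value $L(\varphi)+\lambda B^2/2$. A little weight decay therefore extends the guarantee to other optimizers.

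**Corollary 4** *Let the structure be covered, let $\varphi$ be $W$-bounded, and put $\lambda=\varepsilon/B^2$.*

*(a) Suppose each iteration of a method lowers $L_\lambda$ at least as much as a gradient step of size $1/(4n)$ would. Then $L(\beta_T)\le L(\varphi)+\varepsilon$ once $T\ge(4nB^2/\varepsilon)\ln(2L_\lambda(\beta_0)/\varepsilon)$.*

*(b) Let $L$ be the expected loss under any distribution of complete instances. Run stochastic gradient descent on $L_\lambda$, with one fresh instance per step and step size $\lambda\varepsilon/(64n^2)$. Then $\mathbb E\,L(\beta_T)\le L(\varphi)+\varepsilon$ once $T\ge(64n^2B^4/\varepsilon^3)\ln(4L_\lambda(\beta_0)/\varepsilon)$.* ∎

Part (a) includes steepest descent with exact line search. It also includes restarted conjugate gradient with exact line search, if each cycle counts as one iteration.

### 3.2 Arbitrary Structures — Complete or Incomplete Data

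Uncovered structures can have spurious local optima [RWG+05], so Theorem 3 cannot hold for them unchanged. For a binary class, we can still say where any failure must lie.

In this subsection, the loss of an instance is $-\ln P(c\mid\mathbf e)$. Attributes may be missing, provided the observed variables, including $C$, are closed under taking parents. Such *parent-closed* samples include all complete samples, and all labeled NaïveBayes samples with missing values.

A *block* is a child of $C$ together with an assignment $\mathbf u$ to its other parents. It has two CPtable rows, and a *class effect*

$$h(r)=\ln\theta_{r|1,\mathbf u}-\ln\theta_{r|0,\mathbf u}$$

for each value $r$. The log-odds of an instance is the log-odds of one row of $C$'s own table, plus one class effect for each observed child. A *log-odds model* $h^*$ replaces all of these terms by arbitrary numbers. A net with entries at least $e^{-W}$ gives a log-odds model with terms in $[-W,W]$.

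Put $\zeta=\varepsilon/(20NW)$ and $\lambda=\zeta^{13}$. A block is *saturated at $r$* if both of its rows give $r$ probability at least $1-2\zeta$.

Let DEP$^+_\beta$ be descent on $L_\lambda$ with the usual provision for saddle points. If $\|\nabla L_\lambda\|>\lambda/2$, it takes a gradient step of size $1/(4n)$. Otherwise, if the Hessian of $L_\lambda$ has an eigenvalue below $-\lambda$, it takes a short step along the eigenvector, as specified in the proof. Otherwise it halts.

**Theorem 5** *Consider any structure with a binary class, and any parent-closed sample. From any $\beta_0$ with $L_\lambda(\beta_0)\le W$, such as $\beta_0=0$, DEP$^+_\beta$ halts after $\mathrm{poly}(N,W,1/\varepsilon)$ iterations. Let $\beta$ be its output, with class effects $h$. Then*

$$L(\beta)\le L(h^*)+\varepsilon$$

*for every log-odds model $h^*$ with terms in $[-W,W]$ such that $h^*(r)\,h(r)\ge0$ whenever a block of $\beta$ is saturated at $r$.*

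*In particular, if no block is saturated, then $L(\beta)$ is at most $\varepsilon$ above the loss of every net on this structure with entries at least $e^{-W}$.* ∎

Saturation can be read off the learned tables, so its absence certifies the result.

## 4 Learning with CPtable Parameters

DEP$_\theta$ takes a gradient step in the CPtables and projects each row back onto the probability simplex. This section uses only NaïveBayes structures over binary variables. Each row then has one coordinate. Up to a factor of 2 in the step size, DEP$_\theta$ is gradient descent in these coordinates, clipped to $[0,1]$.

A *$c$-run* is any run in which each step is either $c$-Armijo or minimizing. Subject to this, the step sizes may be chosen with full knowledge of the problem.

### 4.1 Failure on Every Non-Degenerate Sample

**Theorem 6** *Take any complete binary NaïveBayes sample in which some attribute occurs with both values under both labels. For every $c\in(0,1)$ and every real $R$, there is a nonempty open set of positive CPtables from which every $c$-run of DEP$_\theta$ has loss above $R$ forever.* ∎

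A single attribute suffices. The run stalls because its step sizes are forced to have a small finite sum.

### 4.2 Failure from the Observed Frequencies

These starting points lie near the boundary of the parameter space. Rare attribute values put the OFE parameters there as well.

**Theorem 7** *For every $c\in(0,1)$ and $\varepsilon\in(0,1/4)$, there is a complete binary NaïveBayes sample whose OFE parameters are positive and have the following properties.*

*(a) Started from OFE, every $c$-run of DEP$_\theta$ keeps every parameter within $\varepsilon$ of its initial value, and has training error at least $1/2-\varepsilon$ forever.*

*(b) Started from OFE, DEP$_\beta$ reaches training error at most $\varepsilon$ within the time bound of Theorem 3.* ∎

The sample uses duplicated attributes to mislead OFE, as in the "Correctness of Structure" study of [GZ01]. It then adds rare attributes, which prevent DEP$_\theta$ from repairing the damage.

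## 5 Discussion

**Executive Summary:**

| Setting | Algorithm | Outcome |
|---|---|---|
| Covered structure, complete data | DEP$_\beta$ | Near-optimal in polynomial time, from every start |
| Any structure, binary class, parent-closed data | DEP$^+_\beta$ | Near-optimal in polynomial time, up to the signs in saturated blocks |
| NaïveBayes, complete data | DEP$_\theta$ | Can stall forever, even from OFE |

**Why Softmax Works Well:** Three facts combine. First, the curvature of the loss is bounded. Second, each log-probability is homogeneous of degree one in $\beta$, up to a sum of entropies, and entropies are bounded. Third, in a covered structure, whatever normalization removes from a row can be restored one level up, at bounded cost. None of these facts concerns the distribution of the data. The guarantees therefore hold however badly the structure describes that distribution.

**Why the CPtables Fail:** Let a rare value have probabilities $a$ and $b$ in the two classes. Instances with this value depend only on $a/b$. The other instances can favor shrinking $a$ and $b$ together, with a force that does not vanish at $a=b=0$. The line search must keep both positive, so its steps shrink with them. Since all parameters share one step size, all of them stop moving.

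**Computational Efficiency:** Our bounds are worst-case, and we have not optimized their exponents. For TAN with bounded $k$ and $\beta_0=0$, Theorem 3 gives $\tilde O(n^4W^2/\varepsilon)$ iterations. As with the usual bound for gradient descent on logistic regression, the dependence is on $W$ and $1/\varepsilon$, not on their logarithms. A polynomial $W$ still admits competitors with exponentially small probabilities.

## 6 Related Results

The algorithms are those of [GZ01, GSSZ05], and DEP$_\theta$ follows [BKRK97]. The closest theory is [WGR+03, RWG+05]. The covering condition is theirs, as is the idea of passing normalizers up to a covering parent; our proof of Theorem 2 uses a linearized form of that idea. Their reduction already gives an efficient convex method for covered structures. Theorem 3 shows that the original non-convex algorithm is efficient as well. Theorems 6 and 7 show that the absence of local optima does not ensure that a local method succeeds. Different parameterizations have been compared experimentally in [FI06, ZWC+17]. We know of no earlier global rate for DEP$_\beta$, or proof of failure for DEP$_\theta$.

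Policy optimization offers the same choice of encodings, with the opposite outcome. Projected gradient in the tables has polynomial guarantees under a coverage assumption [AKLM21]. Softmax gradient ascent converges [MXSS20], but can need exponential time [LWCC23]. That objective is linear in the probabilities of trajectories, whereas ours is convex in the log-probabilities of assignments.

General results on hidden convexity [FHH24] use an invertible change of variables, together with a bounded domain or strong convexity. Theorem 3 assumes none of these. Its control of the iterates by the relative decrease of the loss resembles the analysis of AdaBoost in [MRS13], and its use of homogeneity resembles [LL20]. Given (4), the proof of Corollary 4 is standard [KNS16]. Theorem 5 follows the general pattern of deriving first-order conditions on a model from second-order conditions on its parameters [LKB25]. Here the relevant boundary lies at infinity, and weight decay supplies the missing sign information. Random perturbations are a standard substitute for eigenvector steps [JGN+17].

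Finally, steepest descent is known to stall on suitable nonsmooth convex functions [Wol75, AO20]. Section 4 shows that a related failure is built into the NaïveBayes conditional likelihood. Its radial estimate resembles those used for scale-invariant weights [ALL19].

## 7 Conclusions

### 7.1 Future Work

1. Theorem 5 assumes two classes and parent-closed data. It does not cover TAN with arbitrary missing values.
2. Speech recognizers share their tables across time steps. The vector constructed in the proof of Theorem 2 need not respect such sharing.
3. Multiplicative updates lie between the two algorithms studied here, and our results do not determine their running time.

### 7.2 Contributions

This paper proves that softmax gradient descent learns near-optimal discriminant parameters for NaïveBayes, TAN and all other covered structures, at a polynomial rate and from any starting point. For arbitrary structures with a binary class, it shows that a regularized version can fail only through saturated blocks. It also proves that descent in the CPtables can fail permanently on NaïveBayes. The softmax encoding was introduced as a convenient way to satisfy constraints, but it can determine whether the learner improves on OFE at all.

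## References

[AKLM21] A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 22, 2021.

[ALL19] S. Arora, Z. Li, and K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. In *ICLR*, 2019.

[AO20] A. Asl and M. Overton. Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions. *Optimization Methods and Software*, 35, 2020.

[BKRK97] J. Binder, D. Koller, S. Russell, and K. Kanazawa. Adaptive probabilistic networks with hidden variables. *Machine Learning*, 29, 1997.

[FGG97] N. Friedman, D. Geiger, and M. Goldszmidt. Bayesian network classifiers. *Machine Learning*, 29, 1997.

[FHH24] I. Fatkhullin, N. He, and Y. Hu. Stochastic optimization under hidden convexity. arXiv preprint, 2024.

[FI06] A. Feelders and J. Ivanovs. Discriminative scoring of Bayesian network classifiers: a comparative study. In *PGM*, 2006.

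[GSSZ05] R. Greiner, X. Su, B. Shen, and W. Zhou. Structural extension to logistic regression: Discriminative parameter learning of belief net classifiers. *Machine Learning*, 59, 2005.

[GZ01] R. Greiner and W. Zhou. Discriminant parameter learning of belief net classifiers. Manuscript, University of Alberta, 2001.

[JGN+17] C. Jin, R. Ge, P. Netrapalli, S. Kakade, and M. Jordan. How to escape saddle points efficiently. In *ICML*, 2017.

[KNS16] H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *ECML PKDD*, 2016.

[LKB25] E. Levin, J. Kileel, and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. *Mathematical Programming*, 2025.

[LL20] K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. In *ICLR*, 2020.

[LWCC23] G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 2023.

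[MRS13] I. Mukherjee, C. Rudin, and R. Schapire. The rate of convergence of AdaBoost. *JMLR*, 14, 2013.

[MXSS20] J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. In *ICML*, 2020.

[Pol63] B. Polyak. Gradient methods for minimizing functionals. *Zh. Vychisl. Mat. Mat. Fiz.*, 3, 1963.

[RWG+05] T. Roos, H. Wettig, P. Grünwald, P. Myllymäki, and H. Tirri. On discriminative Bayesian network classifiers and logistic regression. *Machine Learning*, 59, 2005.

[WGR+03] H. Wettig, P. Grünwald, T. Roos, P. Myllymäki, and H. Tirri. When discriminative learning of Bayesian network parameters is easy. In *IJCAI*, 2003.

[Wol75] P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. *Mathematical Programming Study*, 3, 1975.

[ZWC+17] N. Zaidi, G. Webb, M. Carman, F. Petitjean, W. Buntine, M. Hynes, and H. De Sterck. Efficient parameter learning of Bayesian network classifiers. *Machine Learning*, 106, 2017.

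## A Proofs

We view $v\in\mathbb R^N$ as a list of functions $v_j(x_{\mathrm{Fam}_j})$. At the current parameters, let $\bar v_j(\mathbf f)=\sum_r\theta_{r|\mathbf f}\,v_j(r,\mathbf f)$. The derivative of $\ln P_\beta(x)$ in direction $v$ is

$$D_v(x)=\sum_j\big[v_j(x_{\mathrm{Fam}_j})-\bar v_j(x_{\mathrm{Pa}_j})\big]. \tag{5}$$

**Proof of Proposition 1:** The gradient of $\ln P_\beta(x)$ has one nonzero row per node, and this row is a difference of two probability vectors. So its norm is at most $\sqrt{2n}$. The loss of an instance is $\ln\sum_{y\in Y}P(y)-\ln P(x)$. Its gradient is $\mathbb E[\nabla\ln P(y)\mid Y]-\nabla\ln P(x)$, of norm at most $\sqrt{8n}$.

In a unit direction $v$, the second derivative of $\ln P(y)$ is $-V(y)$, where $V(y)\in[0,1]$ is the sum of the variances of $v$ in the rows that $y$ uses. The second derivative of the loss is thus

$$\mathrm{Var}[D_v(y)\mid Y]-\mathbb E[V(y)\mid Y]+V(x)\le2n+1\le3n .$$

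The same proof applies to parent-closed instances, with the sums restricted to observed nodes. ∎

**Proof of Theorem 2:** Let $H_j(\mathbf f)\in[0,\ln k]$ be the entropy of the current row $\theta_{\cdot|\mathbf f}$ of node $j$. Since $\bar\beta_j(\mathbf f)=\ln\sum_re^{\beta_{r|\mathbf f}}-H_j(\mathbf f)$, Equation 5 gives

$$D_\beta(x)=\ln P_\beta(x)+\sum_jH_j(x_{\mathrm{Pa}_j}). \tag{6}$$

For each node $l$ with a free parent, choose a parent $i(l)$ with $\mathrm{Pa}_l\subseteq\mathrm{Fam}_{i(l)}$. These choices form a forest, whose roots have no free parents. In reverse topological order, define

$$z_j=\varphi_j+H_j+\sum_{l:\ i(l)=j}\bar z_l .$$

Each term depends only on $x_{\mathrm{Fam}_j}$, so $z\in\mathbb R^N$. Averaging does not increase the maximum norm. Hence $|z_j|$ is at most $W+\ln k$ times the size of $j$'s subtree, and $\|z\|\le B$.

In Equation 5, the terms $\bar z_l$ of the non-roots cancel:

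$$D_z=\sum_j(\varphi_j+H_j)-\sum_{j\text{ a root}}\bar z_j .$$

The last sum is constant on each $Y$. Subtracting (6) shows that, on each $Y$,

$$D_{z-\beta}=\ln P_\varphi-\ln P_\beta+\text{constant}.$$

The function $f\mapsto\ln\sum_{y\in Y}e^{f(y)}-f(x)$ is convex, and is unchanged when a constant is added to $f$. Apply its tangent inequality at $f=\ln P_\beta$, and average over the instances:

$$L(\varphi)\ge L(\beta)+\langle\nabla L(\beta),\,z-\beta\rangle .$$

This proves (3). For (4), write $g=\nabla L(\beta)$ and note that

$$\langle g,\beta\rangle+B\|g\|\le\langle g,\beta\rangle+\frac{\|g\|^2}{2\lambda}+\frac{\lambda B^2}2=\frac{\|g+\lambda\beta\|^2}{2\lambda}-\frac\lambda2\|\beta\|^2+\frac{\lambda B^2}{2}.$$

The argument applies equally to any distribution of instances. ∎

**Proof of Theorem 3:** Put $g_t=\nabla L(\beta_t)$ and $R_t=L(\beta_t)-L(\varphi)$. The sequence $R_t$ is non-increasing. Suppose $R_T>\varepsilon$, and for $t<T$ let $\delta_t=1-R_{t+1}/R_t\in[0,1)$. Since $L(\varphi)\ge0$,

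$$\sum_{t<T}\delta_t\le\ln(R_0/R_T)\le\Lambda:=\ln(1+L(\beta_0)/\varepsilon).$$

The Armijo condition and (3) give, respectively,

$$\eta_t\|g_t\|^2\le2\delta_tR_t,\qquad R_t\le(\|\beta_t\|+B)\,\|g_t\| . \tag{7}$$

Hence $\eta_t\|g_t\|\le2\delta_t(\|\beta_t\|+B)$. Using (3) again,

$$\begin{aligned}\|\beta_{t+1}\|^2&=\|\beta_t\|^2-2\eta_t\langle g_t,\beta_t\rangle+\eta_t^2\|g_t\|^2\\&\le\|\beta_t\|^2-2\eta_tR_t+2B\eta_t\|g_t\|+2\eta_t\delta_tR_t\\&\le\|\beta_t\|^2+4B\delta_t(\|\beta_t\|+B).\end{aligned}$$

So $M_t=\max(\|\beta_t\|,B)$ satisfies $M_{t+1}^2\le M_t^2+8B\delta_tM_t$, and therefore $M_{t+1}\le M_t+4B\delta_t$. It follows that

$$\|\beta_t\|+B\le\Delta:=\|\beta_0\|+2B+4B\Lambda\qquad(t\le T).$$

Now (7) gives

$$\frac1{R_{t+1}}-\frac1{R_t}\ge\frac{R_t-R_{t+1}}{R_t^2}\ge\frac{\eta_t\|g_t\|^2}{2R_t^2}\ge\frac1{12n\Delta^2}.$$

Summing yields $T<12n\Delta^2/\varepsilon$, contrary to the choice of $T$. ∎

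**Proof of Corollary 4:** As $\lambda\le1$, the second derivatives of $L_\lambda$ are at most $4n$. Let $G_t=L_\lambda(\beta_t)-L(\varphi)-\varepsilon/2$. By (4), $\|\nabla L_\lambda(\beta_t)\|^2\ge2\lambda G_t$.

(a) A gradient step of size $1/(4n)$ gains at least $\|\nabla L_\lambda\|^2/(8n)$. So $G_{t+1}\le(1-\lambda/(4n))\,G_t$, and $G_T\le\varepsilon/2$.

(b) By Proposition 1, the stochastic gradient has variance at most $8n$. For the stated step size $\eta\le1/(4n)$,

$$\mathbb E\,G_{t+1}\le\mathbb E\big[G_t-\tfrac\eta2\|\nabla L_\lambda(\beta_t)\|^2\big]+16n^2\eta^2\le(1-\eta\lambda)\,\mathbb E\,G_t+16n^2\eta^2 .$$

Thus $\mathbb E\,G_T\le e^{-\eta\lambda T}L_\lambda(\beta_0)+16n^2\eta/\lambda\le\varepsilon/2$. ∎

**Proof of Theorem 5:** *Running time.* In a unit direction, the log-odds of an instance has first derivative $O(\sqrt n)$, and second and third derivatives $O(1)$. So the third derivatives of $L_\lambda$ are bounded by some $M_3=O(n^{3/2})$. The eigenvector step has length $\lambda/M_3$, and is oriented to have non-positive slope. By Taylor's theorem it gains at least $\lambda^3/(3M_3^2)$. A gradient step gains at least $\lambda^2/(32n)$. Since $0\le L_\lambda\le W$, the algorithm halts after polynomially many steps.

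At the output $\beta$, we have $\|\nabla L+\lambda\beta\|\le\lambda/2$, $\nabla^2L\succeq-2\lambda I$, and $\lambda\|\beta\|\le\sqrt{2\lambda W}$. Therefore

$$\gamma:=\|\nabla L\|_1\le2\sqrt{NW\lambda}\le\zeta^6,\qquad\langle\nabla L,\beta\rangle\le\tfrac\lambda2\|\beta\|-\lambda\|\beta\|^2\le\lambda . \tag{8}$$

The loss is a convex function of the terms $h$ of the log-odds. With $\rho=\partial L/\partial h$,

$$L(\beta)-L(h^*)\le\langle\rho,h\rangle-\langle\rho,h^*\rangle . \tag{9}$$

We bound the right side one block at a time. A row of $C$'s own table has $h=\beta_{1|\mathbf f}-\beta_{0|\mathbf f}$, so it contributes its share of $\langle\nabla L,\beta\rangle$, plus at most $\gamma W$. Nodes other than $C$ and its children have zero gradient.

Fix a block. Let $a,b$ be its rows for $C=1,0$, with softmax parameters $\alpha,\alpha'$. Restrict $\rho,h,h^*$ to this block, and put $\sigma=\sum_r\rho(r)\in[-1,1]$. Then

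$$\nabla_\alpha L=\rho-\sigma a,\qquad\nabla_{\alpha'}L=-\rho+\sigma b,\qquad\text{so}\quad|\sigma|\,\|a-b\|_1\le\gamma . \tag{10}$$

*The term $\langle\rho,h\rangle$.* Writing $H$ for entropy, as in (6),

$$\langle\rho,h\rangle=\langle\nabla_\alpha L,\alpha\rangle+\langle\nabla_{\alpha'}L,\alpha'\rangle-\sigma\,(H(a)-H(b)).$$

Since $|1+\ln t|\le t^{-1/2}$ on $(0,1]$, we have $|H(a)-H(b)|\le2\sum_r|a_r-b_r|^{1/2}$. By (10), the last term above is at most $2\sqrt{N\gamma}$ in absolute value.

*The term $\langle\rho,h^*\rangle$.* By (10), $\langle\rho,h^*\rangle\ge\sigma\langle a,h^*\rangle-\gamma W$. We claim that

$$\sigma\langle a,h^*\rangle\ge-2\zeta W . \tag{11}$$

This is clear if $|\sigma|\le\zeta$, so assume $|\sigma|>\zeta$. Let $r$ maximize $a_r$. Put $q=a_r(1-a_r)$ and $d=|a_r-b_r|\le\zeta^5$.

We first show that the block is saturated at $r$. Move $\alpha_r$ at rate $1+t$ and $\alpha'_r$ at rate 1, where $t=\sigma q$. This direction has squared norm below 3. Each class effect in the block has first derivative at most $|t|+d$ in absolute value, and second derivative $-(1+t)^2q+b_r(1-b_r)$. The logistic loss has curvature at most $1/4$. So the Hessian bound gives

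$$\begin{aligned}-6\lambda&\le\tfrac14(|t|+d)^2+\sigma\big[-(1+t)^2q+b_r(1-b_r)\big]\\&\le\tfrac12(t^2+d^2)-2\sigma qt+\tfrac14t^2+\gamma\ \le\ -\sigma^2q^2+\tfrac12d^2+\gamma .\end{aligned}$$

Hence $\sigma^2q^2\le2\zeta^6$ and $q\le\sqrt2\,\zeta^2$. As $a_r\ge1/N$, we get $1-a_r\le Nq\le\zeta$ and $1-b_r\le2\zeta$.

We next find the sign of $\sigma$. The entries of $\nabla_\alpha L$ sum to zero, so $\|\nabla L_\lambda\|\le\lambda/2$ forces the mean of $\alpha$ into $[-\frac12,\frac12]$. By saturation, $\alpha_r$ exceeds every other entry of $\alpha$ by at least $\ln9$, and so exceeds the mean by more than 1. Thus $\alpha_r>\frac12$, and likewise $\alpha'_r>\frac12$. Adding the two corresponding entries of $\nabla L_\lambda$ gives

$$-\sigma(a_r-b_r)+\lambda(\alpha_r+\alpha'_r)\le\lambda .$$

So $\sigma(a_r-b_r)>0$, which means $\sigma h(r)>0$. The hypothesis on $h^*$ now gives $\sigma h^*(r)\ge0$. Since $|\langle a,h^*\rangle-h^*(r)|\le2\zeta W$, this proves (11).

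Finally, sum over all blocks and all rows of $C$'s table, at most $N$ in total. By (8) and (9),

$$L(\beta)-L(h^*)\le\lambda+N\big(2\sqrt{N\gamma}+\gamma W+2\zeta W\big)\le\varepsilon .$$ ∎

The two negative results use the following lemma. In it, $a$ and $b$ are the probabilities of one attribute value in the two classes, and $y$ is the displacement of the other parameters.

**Lemma 8** *Let $M\ge1$ and $\omega\in[1/M,M]$. For $\xi=(a,b,y)\in\mathbb R^2\times\mathbb R^d$ with $a,b>0$, put $s(\xi)=\ln(a/(\omega b))$. Let $\Psi(s,\xi)$ be twice continuously differentiable for $s\in\mathbb R$ and $\|\xi\|\le1/M$, and convex in $s$. Assume that*

- *where $|s|\le1$, the gradient and Hessian of $\Psi$ have norm at most $M$, and $\Psi_{ss}\ge1/M$;*
- *$\omega\Psi_a(0,0)+\Psi_b(0,0)\ge1/M$.*

*Let $L(\xi)=\Psi(s(\xi),\xi)$ on this ball. Consider gradient descent on $L$ with $c$-Armijo or minimizing steps that keep $a,b>0$. There are constants $C=C(M)$ and $\rho_0=\rho_0(M,c)>0$ with the following property. If*

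$$|\Psi_s(0,0)|,\ |s(\xi_0)|,\ \|\xi_0\|\ \le\ \rho\ \le\ \rho_0,$$

*then no step leaves the ball, $\sum_t\eta_t\le C\rho$, and every iterate satisfies $\|\xi_t\|\le C\rho$ and $s(\xi_t)^2\le C\rho$.*

**Proof:** The letter $C$ and the $O(\cdot)$ notation denote constants that depend only on $M$. Fix a small $\delta=\delta(M,c)$, take $\rho_0\le\delta$, and let

$$U=\{\xi:\ a,b>0,\ |s(\xi)|\le\delta,\ \|\xi\|\le\delta\}.$$

Use polar coordinates in the $(a,b)$ plane, with radius $r$. On the cone $|s|\le1$, $s$ is a function of the angle alone. Its first derivative has absolute value between $1/C$ and $C$, and its second derivative is bounded.

At $\xi\in U$, write $g=\nabla L=\Psi_s\nabla s+\nabla_\xi\Psi$. Let $g_r$ and $g_\perp$ be its radial and angular components in that plane. The vector $\nabla s$ is purely angular, with norm of order $1/r$. So $g_r=(b/r)(\omega e^s\Psi_a+\Psi_b)$. For small $\delta$,

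$$\|g\|\ge g_r\ge1/C,\qquad|\Psi_s|\le C\delta,\qquad|\Psi_s|/r\le C\|g\|,\qquad\|g\|\le C(1+|\Psi_s|/r). \tag{12}$$

Consider one step $\xi^+=\xi-\eta g$, and put $x=\eta g_r/r$ and $\tau=\eta|g_\perp|/r$.

*The step is short.* The vectors $(a,b)$ and $(a^+,b^+)$ have positive inner product, so $x<1$. By (12), $\eta\le Cr$ and $\eta\|g\|\le C\delta$. Thus $\xi^+$ lies in the ball. This uses only $a^+,b^+>0$.

*The step turns little.* Let $\Gamma=\Psi(\cdot,\xi^+)$. Since $L(\xi^+)\le L(\xi)$, we have $\Gamma(s^+)\le\Gamma(s)+M\eta\|g\|$. By convexity, the same bound holds at every $s'$ between $s$ and $s^+$. If also $|s'|\le1$, then

$$\Gamma(s')-\Gamma(s)\ge-(|\Psi_s|+M\eta\|g\|)\,|s'-s|+(s'-s)^2/(2M).$$

Together these give $|s'-s|\le C(|\Psi_s|+\sqrt{\eta\|g\|})\le C\sqrt\delta$. For small $\delta$ this excludes $|s'|=1$, so the estimate holds for $s'=s^+$.

The step turns $(a,b)$ through an angle whose tangent is $\tau/(1-x)\ge\tau$. Hence $\tau\le C(|\Psi_s|+\sqrt{\eta\|g\|})\le1$. By (12) and $\tau\le\eta\|g\|/r$, we also have $|\Psi_s|\tau\le C\eta\|g\|^2$. Multiplying the bound on $\tau$ by $\tau$ gives $\tau^2\le C\eta\|g\|^2+\tau^2/2+C\eta\|g\|$. As $\|g\|\ge1/C$, we conclude that

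$$|\Psi_s|\,\tau+\tau^2\le C\eta\|g\|^2 . \tag{13}$$

*Minimizing steps are Armijo steps.* For $0<\mu\le1/2$, the step of size $\mu\eta$ turns $(a,b)$ through an angle with tangent $\mu\tau/(1-\mu x)$. It therefore changes $s$ by $-\mu\eta\langle\nabla s,g\rangle+O(\mu^2\tau)$, which is $O(\mu\tau)$. Taylor's theorem for $\Psi$ and (13) give

$$L(\xi-\mu\eta g)-L(\xi)\le-\mu\eta\|g\|^2+C\mu^2\big(|\Psi_s|\tau+\tau^2+\eta^2\|g\|^2\big)\le-(\mu-C\mu^2)\,\eta\|g\|^2 .$$

Fix a small $\mu=\mu(M)$. A minimizing step does at least as well as this shorter one, so it is $(\mu/2)$-Armijo. After decreasing $c$, we may assume that all steps from $U$ are $c$-Armijo.

*Every step consumes radius.* We have $(r^+)^2=r^2((1-x)^2+\tau^2)\le r^2(1-x+\tau^2)$. By (12), (13) and the Armijo condition,

$$r^+\le r-\frac{\eta g_r}2+\frac{r\tau^2}2\le r-\frac\eta C+\frac{C\delta}c\big(L(\xi)-L(\xi^+)\big). \tag{14}$$

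*Induction.* Suppose $\xi_0,\dots,\xi_{t-1}\in U$, so that $|s_t|\le1$ and $\xi_t$ lies in the ball. Put $X=r_t+\sum_{i<t}\eta_i$ and $\Delta=L(\xi_0)-L(\xi_t)\ge0$. Summing (14) gives

$$X\le C\rho+(C\delta/c)\,\Delta .$$

The $y$-component of each gradient has norm at most $M$, so $\|\xi_t\|\le\rho+MX$. Moreover,

$$L(\xi_0)\le\Psi(0,0)+2M\rho,\qquad L(\xi_t)\ge\Psi(0,0)-\rho+s_t^2/(2M)-M\|\xi_t\| .$$

Thus $\Delta+s_t^2/(2M)\le C(\rho+X)$. When $\delta/c$ is small enough, these inequalities give $X\le C\rho$. Then $\|\xi_t\|\le C\rho$ and $s_t^2\le C\rho$. For small $\rho_0$, this puts $\xi_t$ in $U$. ∎

In both applications, clipping $a$ or $b$ to zero makes the loss infinite, so a $c$-run keeps them positive. The first estimate in the proof then keeps the step inside a ball in which no other parameter is clipped.

**Proof of Theorem 6:** Let $E$ be the given attribute. Let $\ell_0,\ell_1$ be the empirical log-odds of the class among instances with $E=0$ and $E=1$. Choose $t>\max(\ell_0,\ell_1)$, and put $\omega=e^{\ell_1-t}<1$. Let $a=\theta_{E=1|C=1}$ and $b=\theta_{E=1|C=0}$. Measure $y$ from the point where the class prior has log-odds $t$ and all remaining attributes have entries $1/2$.

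An instance with $E=1$ has log-odds $\ell_1+s$, and one with $E=0$ has log-odds $t+\ln\frac{1-a}{1-b}$. In both cases we must add a smooth function of $y$ that vanishes at $y=0$. This expresses the loss as $\Psi(s,\xi)$, with $\Psi_{ss}>0$ and $\Psi_s(0,0)=0$.

Since $t>\ell_0$, the loss increases with the log-odds of the $E=0$ instances, at some rate $F>0$. So $\Psi_a(0,0)=-F$ and $\Psi_b(0,0)=F$, whence $\omega\Psi_a+\Psi_b=(1-\omega)F>0$. Lemma 8 therefore applies for some $M$.

For small $\rho$, every $c$-run from the open set $\{a,b>0,\ |s|<\rho,\ \|\xi\|<\rho\}$ keeps its loss above $\Psi(0,0)-1$. Some instance has $E=0$ and $C=0$, so $\Psi(0,0)\to\infty$ as $t\to\infty$. Choose $t$ with $\Psi(0,0)>R+1$. ∎

**Proof of Theorem 7:** We may assume $\varepsilon$ is rational. We will choose a small rational $\nu$, and then integers $D$, $K$ and $m$, in that order.

*The base distribution.* The class is uniform. There are attributes $E_1,E_2$, and $2D$ identical attributes $A_1,\dots,A_{2D}$. Call an attribute *right* if it equals $C$. In each class, the $A_i$ are right with probability $(1+\varepsilon)/2$. The attributes $E_1,E_2$ are right except in the following cases, all of which occur when the $A_i$ are right:

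- in class 0, both are wrong together, with probability $\nu$;
- in class 1, each is wrong alone, with probability $\nu$.

Under the OFE parameters of this distribution, each $E_i$ contributes $\pm w$ to the log-odds, where $w=\ln\frac{1-\nu}\nu$. The $A_i$ together contribute $\pm V$, where $V=2D\ln\frac{1+\varepsilon}{1-\varepsilon}$. Choose $D$ with $V>2w$. Then OFE follows the $A_i$, with no ties, and has error $(1-\varepsilon)/2$.

Let $F$ be the mean of $P_{\mathrm{OFE}}(C=1\mid\mathbf e)-C$, and let $p(t)=1/(1+e^t)$. Subtracting the contributions of the two classes gives

$$F=\tfrac\nu2\,\big[p(V+2w)+p(V-2w)-2p(V)\big].$$

As $p$ is strictly convex on $(0,\infty)$, we have $0<F<\nu/2$. Let $G$ be the gradient of the base loss with respect to the CPtables, at OFE. Choose $K\ge\max(1,\|G\|^2/F^2)$.

*The sample.* Take $m$ instances with exactly the base frequencies, and add attributes $Z_1,\dots,Z_K$ that equal 0 in all of them. Let $\mathbf e^\circ$ set $E_1=1$, $E_2=0$, and exactly half of the $A_i$ to 1. Its log-odds under the base OFE is 0. For each $i\le K$, add four instances that extend $\mathbf e^\circ$ by $Z_i=1$ and $Z_l=0$ for $l\ne i$. Label them $1,0,0,0$. All OFE parameters of this sample are positive.

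By symmetry, all the $Z_i$ share the same parameters $a=\theta_{Z_i=1|C=1}$ and $b=\theta_{Z_i=1|C=0}$ throughout a run from OFE. Initially $a=1/(m/2+K)$ and $b=3/(m/2+3K)$. Let $y$ be the displacement of the other parameters from their initial values, and put

$$\xi=(\xi_a,\xi_b,\xi_y)=\frac{Fm}{\sqrt K}\,\big(\sqrt K\,a,\ \sqrt K\,b,\ y\big),\qquad\omega=\tfrac13 .$$

On the symmetric subspace, this map is an isometry followed by a scaling. Let $\Psi(s,\xi)$ be the sum of all instance losses divided by $K$, with $\ln(a/b)$ written as $s-\ln3$. These rescalings preserve gradient steps and both step conditions.

Now let $m\to\infty$. The unit ball in $\xi$ corresponds to parameter changes of size $O(1/m)$. The base instances contribute a function whose gradient tends to $(-1,\,1,\,G/(F\sqrt K))$ and whose Hessian is $O(1/m)$. Each added instance has log-odds $s-\ln3$, plus a function of $\xi$ that tends to 0 along with its derivatives. So, up to an additive constant, $\Psi$ converges with two derivatives, on $|s|\le1$ and $\|\xi\|\le1$, to

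$$\psi(s-\ln3)-\xi_a+\xi_b+\Big\langle\frac G{F\sqrt K},\ \xi_y\Big\rangle,\qquad\psi(z)=\ln(1+e^{-z})+3\ln(1+e^z).$$

Here $\psi'(-\ln3)=0$, the vector $G/(F\sqrt K)$ has norm at most 1, and $\omega\Psi_a+\Psi_b\to2/3$. For large $m$, the assumptions of Lemma 8 therefore hold with an absolute constant $M$. Moreover,

$$\Psi_s(0,0)\to0,\qquad s(\xi_0)\to0,\qquad\xi_0\to(2F,6F,0).$$

Choose $\nu<\rho_0(M,c)/4$. Then the lemma applies for all large $m$.

(a) Every $c$-run stays in the unit ball in $\xi$, so every parameter stays within $O(1/m)$ of its initial value. For large $m$, the prediction on every base instance is therefore that of the base OFE. The error is always at least $\frac{1-\varepsilon}2\cdot\frac m{m+4K}\ge\frac12-\varepsilon$.

(b) Choose $\nu$ also so small that its binary entropy is below $\varepsilon/4$. For large $m$, the model that uses only $E_1$, with log-odds $\pm w$, has loss below $\varepsilon/4$. Theorem 3, with $W=\max(1,w)$ and accuracy $\varepsilon/4$, shows that DEP$_\beta$ reaches loss at most $\varepsilon/2$. Its training error is then at most $\varepsilon/(2\ln2)<\varepsilon$. ∎
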